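# Generating minimal solutions of polymatroid systems in ETH-optimal time

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $m$ inequalities $f_i(X)\ge t_i$, where the $f_i$ are integer-valued polymatroid functions on an $n$-element set, given by evaluation oracles. Let $\mathcal H$ be a list of minimal feasible sets, and put $N=n+m+|\mathcal H|$ and $t=\max t_i$. We give a deterministic algorithm that finds a new minimal feasible set, or shows that none exists, in time
$$N^{O(\log t+\sqrt{\log N/\log\log N})}.$$
Thus the cost of large thresholds is only added, in the exponent, to the cost of hypergraph dualization. The bound remains valid with $t$ replaced by the largest value of an $f_i$ on a singleton.

Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor for every regularly growing bound on $\log t$ up to $N^{1/4}$. Under the same hypothesis, the special case of minimal collections of graphs with a connected union has no $N^{o(\log N)}$-time algorithm, and so is not polynomially reducible to dualization.

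*Key words:* dualization, Exponential Time Hypothesis, incremental algorithm, polymatroid function, system of polymatroid inequalities.

# 1 Introduction

## 1.1 Main results

Let $V=[n]=\{1,\dots,n\}$. A function $f:2^V\to\mathbb Z_+$ is *polymatroid* if it is non-decreasing and submodular and vanishes on $\emptyset$. Given such functions and positive integers $t_i$, let $\mathcal B$ be the family of minimal solutions of
$$f_i(X)\ge t_i,\qquad i=1,\dots,m.\tag{1}$$
Boros, Elbassioni, Gurvich and Khachiyan [2] studied the following problem.

> GEN: given (1) and a subfamily $\mathcal H\subseteq\mathcal B$, output a member of $\mathcal B\setminus\mathcal H$ or report that there is none.

They showed that GEN takes quasi-polynomial time when the thresholds are quasi-polynomial. We determine the order of the exponent, assuming ETH for the lower bound. Write
$$N=n+m+|\mathcal H|,\qquad t=\max_i t_i,\qquad d=\max_{i,v}\min\{f_i(\{v\}),t_i\},\qquad s(N)=\sqrt{\frac{\log N}{\log\log N}}.$$
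We assume $N\ge4$ and $d\ge1$; note that $d\le t$. Logarithms are binary unless written $\ln$. An evaluation of some $f_i$, or an arithmetic operation on its values, counts as one step.

**Theorem 1** *If the functions $f_i$ are given by evaluation oracles, then GEN can be solved deterministically in time $N^{O(\log d+s(N))}$.*

Repeated application generates the first $k$ members of $\mathcal B$ within the same bound, with $N=n+m+k$.

Hypergraph dualization is the case $t=1$. Its complexity was recently shown to be $N^{\Theta(s(N))}$, the lower bound assuming ETH [4,12]. By Theorem 1, the same upper bound holds for all polymatroid systems with $\log d=O(s(N))$. Beyond that range the other term is unavoidable. Recall that ETH [10] asserts that, for some $\varepsilon>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$.

**Theorem 2** *Assume ETH. There is a constant $\gamma>0$ with the following property. Let $\kappa$ be a non-decreasing, polynomial-time computable function with positive integer values, such that $\kappa(2N)\le2\kappa(N)$ and $\kappa(N)\le N^{1/4}$ for large $N$. Then no algorithm solves GEN in time $O(N^{\gamma(\kappa(N)+s(N))})$ on all instances with $t\le2^{\kappa(N)}$. This holds even if every $f_i$ is the rank function of a family of linear subspaces and can be evaluated in polynomial time.*

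For polynomial thresholds, the lower bound is attained by a single inequality describing connectivity.

**Theorem 3** *Suppose we are given graphs on a common vertex set, together with a list of minimal subcollections whose union is connected. Assuming ETH, completeness of the list cannot be decided in time $M^{o(\log M)}$, where $M$ is the input length.*

Since dualization takes time $M^{o(\log M)}$ [5], this problem has no polynomial-time reduction to dualization unless ETH fails.

Section 2 gives examples, and Section 3 proves the lower bounds. Section 4 proves the two lemmas behind Theorem 1. Section 5 treats integral boxes.

## 1.2 Gaps and witnesses

We write $X+u$ and $X-u$ for adding and deleting an element. A *gap* is a feasible set that contains no member of $\mathcal H$. A gap exists exactly when $\mathcal H\ne\mathcal B$, and deleting elements greedily turns it into a new minimal solution. It therefore suffices to find a gap. The cases $\mathcal H=\emptyset$ and $\emptyset\in\mathcal H$ are trivial, and we exclude them.

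Call $A$ a *witness* for $u$ if $u\notin A$ and $A+u\in\mathcal H$. Put $g_i=t_i-\min\{f_i,t_i\}$. These functions are non-negative, non-increasing and supermodular, and a set is feasible exactly when all of them vanish on it.

We first reduce their range to $d$. Replace each $g_i$ by the functions
$$g_{i,A}(Y)=g_i(Y\cup A),$$
where $A$ runs over all witnesses. If $A$ is a witness for $u$, then
$$g_{i,A}(Y)\le g_i(A)=g_i(A)-g_i(A+u)\le g_i(\emptyset)-g_i(\{u\})\le d.$$
Every gap of the old system is a gap of the new one. Conversely, extend a gap of the new system to a maximal set $X$ containing no member of $\mathcal H$. Since $X\ne V$, it contains a witness $A$. Hence $g_i(X)=g_{i,A}(X)=0$ for all $i$, and $X$ is a gap of the old system.

In Sections 1.3 and 4, the symbols $g_i$ and the words "feasible" and "gap" refer to the new system. It consists of at most $N^3$ non-increasing supermodular functions with values in $\{0,\dots,d\}$, all vanishing on $\mathcal H$. Supermodularity is used only through the inequality
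$$g_i(Y+u)+g_i(Y\cup A)\le g_i(Y)\qquad\text{whenever $A$ is a witness for $u$.}\tag{2}$$
It holds because $Y+u$ and $Y\cup A$ have intersection $Y$, and their union contains a member of $\mathcal H$.

## 1.3 Envelopes and final prefixes

A *piece* is a witness, a singleton or the empty set. Fix an integer $L=\Theta(\log N)$ such that there are at most $2^L$ pieces and at most $2^L$ functions $g_i$. We take $L$ larger than a suitable absolute constant, and put
$$\tau=\lfloor\log d\rfloor+1,\qquad \theta=\left\lceil\sqrt{L/\log L}\right\rceil.$$

Gaps will be approximated from below by unions of pieces. Let $\mathcal L_r$ be the list of unions of $r$ pieces, so that $|\mathcal L_r|\le2^{rL}$.

The approximations from above are defined as follows. Choose pairs $(i_1,v_1),\dots,(i_r,v_r)$, each consisting of the index of a function and an element of $V$, with repetitions allowed. Choose also a union $Z$ of $4\tau$ pieces, and put
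$$h_l(Y)=g_{i_l}(Y-v_l),\qquad l=1,\dots,r.$$
An element $u$ is *heavy* if $h_l(Z+u)\le h_l(Z)/2$ for at least $r/4$ indices $l$. The elements that are not heavy form an *envelope*. The list $\mathcal U_r$ of these envelopes satisfies
$$|\mathcal U_r|\le2^{(2r+4\tau)L}.\tag{3}$$

**Lemma 1** *Let $v_1,\dots,v_r\in X\subseteq V$ be such that every $X-v_l$ is infeasible. Let $W\subseteq V\setminus X$, and suppose that each $u\in W$ has a witness $A_u\subseteq X$ containing $v_l$ for at most $r/2$ indices $l$. Then some $U\in\mathcal U_r$ contains $X$ and is disjoint from $W$.*

The point is that one set $Z$ serves all $r$ inequalities. Treating them separately would take about $r\tau$ pieces, and the two terms in Theorem 1 would not simply add.

A *prefix* is a pair $p=(k,P)$ with $0\le k\le n$ and $P\subseteq[k]$. It is *final* if there is a gap among the sets
$$P\cup S\quad(S\in\mathcal L_\theta),\qquad\qquad P\cup(U\setminus[k])\quad(U\in\mathcal U_\theta).\tag{4}$$

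**Lemma 2** *In time $2^{O((\tau+\theta)L)}$ one can compute a list of prefixes that includes a final prefix whenever a gap exists.*

Theorem 1 follows by checking all sets (4) for every prefix in this list.

## 1.4 Related work

The algorithm of [2] uses joint generation [1,8]. The main inequality of [2] bounds the number of maximal infeasible sets encountered by $m(n|\mathcal H|)^{\log t}$, which leads to dualization instances of size $N^{O(\log t)}$ for $t\ge2$. Solving these by the algorithm of Elbassioni, Gajjala and Ray [4] gives the exponent $O((\log t)^{3/2}s(N))$, compared with $O(\log t+s(N))$ here. That route needs only a feasibility oracle, whereas ours uses the values of the $f_i$.

Our proof builds on [4]. From that paper we take:

- the scan of the elements in a fixed order, in which a prediction is overruled only when no gap agrees with it;
- the use of completion tests to describe these exceptions in groups;
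- the idea of changing predictors to save a factor $\sqrt{\log\log N}$.

Lemmas 3 and 5 are polymatroid versions of their arguments. The new ingredients are the envelopes, the marginal tests of Lemma 4, and the four-stage scan, whose prediction bias depends on $d$. The prediction rule itself is the halving algorithm [13], with an unequal threshold as in [9].

Inequality (2) is the step underlying Lemma 1 of [2]. Branching on elements that remove a large part of the remaining rank also occurs in algorithms for hedge cuts and polymatroid quotients [3,6].

The lower bound for dualization is due to Kobayashi, Kurita and Wasa [12]. Our reductions use blocks of partial assignments, as theirs does, together with the extremal example of [2]. Jaffke et al. [11] proved a quasi-polynomial lower bound for a different problem on collections of graphs, the minimum label cut.

# 2 Some polymatroid systems

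The following examples extend those in [2, Section 2] to several simultaneous requirements.

## 2.1 Spanning several linear spaces

Suppose that each $v\in V$ supplies a subspace of dimension at most $d$ in each of $m$ vector spaces. We seek the minimal sets $X$ whose subspaces span all $m$ spaces. Theorem 1 gives time $N^{O(\log d+s(N))}$ per new solution, counting a rank computation as one step. The dimensions of the ambient spaces do not enter the exponent.

## 2.2 Connecting several networks

Suppose that each $v\in V$ supplies at most $d$ edges in each of $m$ networks, and that all the networks must become connected. The graphic rank functions give a system (1), and the same bound applies. In particular, the exponent is $O(s(N))$ as long as $d\le2^{O(s(N))}$.

## 2.3 Matroid intersections

The complements of the maximal common independent sets of $m$ matroids are the minimal solutions of a system with $d=1$, so the exponent is $O(s(N))$. For bounded $d$, this conclusion also follows from [2,4] and the range reduction of Section 1.2. The improvement in Theorem 1 concerns unbounded $d$.

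# 3 Lower bounds

Let $\varphi$ be a 3-CNF formula with $\nu$ variables and $c$ clauses, where $1\le c\le8\nu^3$. Given $k$, split the variables into $k$ groups of $b=\lceil\nu/k\rceil$, adding dummy variables if necessary, and put $\ell=2^b$. Let
$$V=[k]\times\{0,\dots,\ell-1\},$$
where $(i,a)$ stands for the $a$-th assignment to group $i$. Let $\mathcal H$ consist of all pairs $\{(i,a),(i,a')\}$ with $a\ne a'$. For each clause $C$ we shall express the condition
$$X\text{ contains a member of }\mathcal H\text{, or some element of $X$ satisfies }C\tag{5}$$
by a polymatroid inequality.

If a singleton satisfies (5) for all $C$, then $\varphi$ is satisfiable, and we check this in advance. Otherwise the members of $\mathcal H$ are minimal feasible sets. A gap is then a consistent partial assignment satisfying every clause. Thus $\mathcal H\ne\mathcal B$ if and only if $\varphi$ is satisfiable.

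## 3.1 Rank functions

We use two published results.

**(A)** [2, Section 3] Over any field $\mathbf F$ with at least $\ell$ elements, there are subspaces of $\mathbf F^{2^k}$, indexed by $V$, with the following rank function. A set $X$ has rank $2^k$ if it contains a member of $\mathcal H$, and rank $2^k-2^{k-|X|}$ otherwise.

**(B)** [12], see also [4, Section 1.2]. From $\varphi$ one can construct, in time $2^{O(\nu^{2/3}(\log\nu)^{1/3})}$, a hypergraph and a list of some of its minimal transversals, such that the list is incomplete exactly when $\varphi$ is satisfiable.

For a clause $C$, modify (A) by assigning the whole space to every element that satisfies $C$. The resulting rank function $f_C$ can be evaluated in polynomial time, and $f_C(X)\ge2^k$ is equivalent to (5).

The output of (B) is an instance of GEN with $t=1$. Each edge $E$ contributes the function $\min\{1,|X\cap E|\}$, which is a rank function in a one-dimensional space.

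**Proof of Theorem 2.** Put $\psi(N)=(\kappa(N)+s(N))\log N$, so that $\psi(2N)\le3\psi(N)$ for large $N$. Let $K\ge8$ be a large absolute constant. Given $\varphi$ with $\nu$ large, choose a power of two $N$ such that
$$K\nu\le\psi(N)\le3K\nu.$$
Then $\log N=o(\nu)$. Also $c\le N/2$, because $\psi(N)\le2N^{1/4}\log N$.

Suppose first that $\kappa(N)\log N\ge K\nu/2$. Use the functions $f_C$ with $k=\kappa(N)$. Then $\ell\le2N^{1/4}$, and
$$|V|+|\mathcal H|\le k\ell^2\le4N^{3/4}\le N/2.$$
The instance therefore has size parameter at most $N$.

Otherwise $s(N)\log N\ge K\nu/2$. This gives $\log N\ge\nu^{2/3}$, and hence
$$(\log N)^3\ge(K\nu/2)^2\log\log N\ge (K^2/6)\,\nu^2\log\nu.$$
For $K$ large enough, the instance from (B) has size parameter at most $N$.

In either case, repeat one inequality until the parameter equals $N$. The thresholds are at most $2^{\kappa(N)}$. An algorithm as in the theorem would now decide $\varphi$ in time $2^{3\gamma K\nu+o(\nu)}$, including the construction and all function evaluations. For small enough $\gamma$ this contradicts ETH. $\square$

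## 3.2 Collections of graphs

**Proof of Theorem 3.** We use a voltage graph construction [7] over the cube. Take $k=\lceil\sqrt\nu\rceil$, so that $\ell\le2^k$, and a prime $p$ with $2^k<p\le2^{k+1}$. The vertex set is
$$R=\{o\}\cup(\{0,1\}^k\times\mathbb Z_p).$$
The graph $E_{ia}$ joins $o$ to every vertex $(z,0)$. It also joins $(z,y)$ to $(z+e_i,y+a)$ whenever $z_i=0$.

We claim that the union of the graphs indexed by $X$ is connected exactly when $X$ contains a member of $\mathcal H$.

Suppose that $X$ contains $(i,a)$ and $(i,a')$ with $a\ne a'$. Then every $(z,y)$ is connected to $(z,y+a-a')$. Since $p$ is prime, all vertices with a given $z$ lie in one component, and this component contains $o$.

Otherwise extend $X$ to a set $\{(i,a_i):i\in[k]\}$. The quantity $y-\sum_i a_iz_i\in\mathbb Z_p$ is constant along edges that avoid $o$. It takes at most $2^k<p$ values on the neighbours of $o$. Some vertices are therefore unreachable from $o$, which proves the claim.

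Now take one copy $R_C$ of this construction for each clause $C$, and identify all copies of $o$. If $(i,a)$ satisfies $C$, add to $E_{ia}$ all edges from $o$ to the other vertices of $R_C$. The union indexed by $X$ is connected exactly when (5) holds for every $C$. The instance is built in time $2^{O(\sqrt\nu)}$, so an $M^{o(\log M)}$ algorithm would decide $\varphi$ in time $2^{o(\nu)}$. $\square$

# 4 Proofs

We return to the notation of Sections 1.2 and 1.3.

**Proof of Lemma 1.** Choose $i_l$ with $g_{i_l}(X-v_l)\ge1$. Then $1\le h_l(Z)\le d$ for all $Z\subseteq X$. Starting from $Z=\emptyset$, apply the following steps as long as possible.

If some $x\in X$ is heavy, add $x$ to $Z$. At least $r/4$ of the values $h_l(Z)$ drop by a factor of at least two.

If some $u\in W$ is not heavy, add $A_u$ to $Z$. More than $3r/4$ indices satisfy $h_l(Z+u)>h_l(Z)/2$, and at least $r/2$ satisfy $v_l\notin A_u$. So more than $r/4$ satisfy both. For these indices, (2) with $Y=Z-v_l$ gives
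$$h_l(Z\cup A_u)\le h_l(Z)-h_l(Z+u)<h_l(Z)/2.$$

Each step keeps $Z\subseteq X$ and lowers $\sum_l\log h_l(Z)$ by at least $r/4$. This sum lies between $0$ and $r\log d$, so there are at most $4\log d\le4\tau$ steps. At the end no element of $X$ is heavy and every element of $W$ is heavy, as required. $\square$

A set $X$ *extends* a prefix $p=(k,P)$ if $X\cap[k]=P$. The prefix is *live* if some gap extends it. An element $v\le k$ is *forced* if the prefix $(v,(P\cap[v])\,\triangle\,\{v\})$ is not live. It is a *forced one* if $v\in P$, and a *forced zero* otherwise. A piece $A$ is *compatible* with $p$ if $A\cap[k]\subseteq P$.

**Lemma 3** *Let the gap $X$ extend $p$. If $v$ is a forced one, then $X-v$ is infeasible. If $u$ is a forced zero, then $u$ has a witness $A_u\subseteq X$, which is therefore compatible with $p$.*

**Proof.** Neither $X-v$ nor $X+u$ is a gap. The first contains no member of $\mathcal H$, so it is infeasible. The second is feasible, so it contains a member of $\mathcal H$, and that member must contain $u$. $\square$

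A *test* is a pair $(i,v)$ with $v\in V\cup\{0\}$, where deleting $0$ has no effect. For $u\le k$ put $Y_u=(P\cap[u-1])-v$. The test *flags* $u$ if $u\ne v$ and
$$g_i(Y_u+u)<g_i(Y_u).$$
Whether $u$ is flagged depends only on the test and on $P\cap[u-1]$.

**Lemma 4** *A test $(i,v)$ flags at most $d$ elements of $P$. If $Y\supseteq P-v$ and $g_i(Y)>0$, then the test flags every $u\in[k]-v$ that has a witness contained in $Y$.*

**Proof.** The sequence $g_i((P\cap[u])-v)$, $u=0,\dots,k$, is non-increasing with values in $\{0,\dots,d\}$. It drops at every flagged element of $P$, which proves the first statement. If $A\subseteq Y$ is a witness for $u$, then $Y_u\cup A\subseteq Y$, and (2) gives
$$g_i(Y_u+u)\le g_i(Y_u)-g_i(Y_u\cup A)\le g_i(Y_u)-g_i(Y)<g_i(Y_u).\qquad\square$$

**Lemma 5** *Let $p$ be live and not final.*

*(a) Any set of at most $\theta$ forced zeros is flagged by a single test.*

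*(b) Among any $\theta$ forced ones, more than $\theta/2$ lie in a single compatible piece.*

**Proof.** Let $X$ be inclusion-maximal among the gaps that extend $p$.

(a) Let $Y$ be the union of $P$ and the witnesses $A_u\subseteq X$ of the given zeros. Since $Y\subseteq X$, it contains no member of $\mathcal H$. Since $p$ is not final, it is not a gap. Hence $g_i(Y)>0$ for some $i$, and Lemma 4 applies to the test $(i,0)$.

(b) Put $W=V\setminus(X\cup[k])$. By the maximality of $X$, each $u\in W$ has a witness contained in $X$, and these witnesses are compatible. If none of them contained more than $\theta/2$ of the given elements, Lemmas 1 and 3 would yield $U\in\mathcal U_\theta$ with $X=P\cup(U\setminus[k])$. Then $p$ would be final. $\square$

The scan will be governed by how well pieces cover the forced ones. Define
$$\rho(p)=\min_S\ \max_A\ \frac{|A\cap S|}{|S|},$$
where $S$ ranges over non-empty sets of forced ones and $A$ over compatible pieces. If there are no forced ones, put $\rho(p)=1$. When a prefix is lengthened, forced ones remain forced and no new piece becomes compatible. Hence $\rho$ does not increase.

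**Lemma 6** *Let $p$ be live and $\rho=\rho(p)$. Let $O$ be a set of forced ones and $W$ a set of forced zeros.*

*(a) If $(1-\rho)^r|O|<1$, then $r$ compatible pieces cover $O$.*

*(b) If $\rho<1$, then some test flags at least $(1-\rho)|W|$ elements of $W$.*

*(c) If $\rho<1/4$ and $(4\rho)^{r/2}|W|<1$, then some $U\in\mathcal U_r$ contains $P$ and is disjoint from $W$.*

**Proof.** For (a), repeatedly choose a compatible piece covering at least a $\rho$-fraction of the uncovered part of $O$.

For (b) and (c), let $S$ attain the minimum in the definition of $\rho$. Take a gap $X$ extending $p$ and the witnesses $A_u$, $u\in W$, from Lemma 3. Each satisfies $|A_u\cap S|\le\rho|S|$.

By averaging, some $v\in S$ lies outside $A_u$ for at least $(1-\rho)|W|$ elements $u\in W$. By Lemma 3, $g_i(X-v)>0$ for some $i$. Lemma 4 with $Y=X-v$ proves (b).

Next choose $v_1,\dots,v_r\in S$ independently and uniformly. For fixed $u$, the probability that more than $r/2$ of them lie in $A_u$ is at most $2^r\rho^{r/2}=(4\rho)^{r/2}$. Under the hypothesis of (c), some choice avoids this event for all $u\in W$. Lemma 1 then applies. $\square$

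We now define the scan. Fix a live prefix, a list $\mathcal F$ of subsets of $V$, and a number $\eta\in(0,1)$. A *run* lengthens the prefix one element at a time, maintaining two sets $O$ and $W$ that are initially empty. A member of $\mathcal F$ is *current* if it contains $O$ and is disjoint from $W$. The next element $v$ is processed as follows.

1. Guess $v\in P$ if at least an $\eta$-fraction of the current members contain $v$. Otherwise guess $v\notin P$.
2. If the guess gives a live prefix, follow it.
3. Otherwise make the opposite choice, which is live. Add $v$ to $O$ if $v$ enters $P$, and to $W$ if it does not.

Thus $O$ consists of forced ones and $W$ of forced zeros. Adding an element to $O$ multiplies the number of current members by at most $\eta$. Adding one to $W$ multiplies it by at most $1-\eta$. So, whenever a current member exists,
$$|\mathcal F|\,\eta^{|O|}(1-\eta)^{|W|}\ge1.\tag{6}$$

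The algorithm cannot test liveness. It reconstructs runs from short descriptions instead.

**Lemma 7** *Let $q=(k,P)$ be a prefix reached by a run, with sets $O$ and $W$. Then $q$ can be computed from the starting prefix, $\mathcal F$, $\eta$, $k$ and the following data:*

*(i) pieces compatible with $q$ that cover $O$;*

*(ii) either an envelope containing $P$ and disjoint from $W$, or a list of $a$ tests that together flag $W$, along with $|W|$ suitable integers between $1$ and $ad+|W|$.*

**Proof.** We repeat the run. Each guess can be computed once the earlier errors are known, so we only need to recognize wrong guesses.

A guess $v\notin P$ is wrong exactly when $v$ lies in one of the pieces in (i). If an envelope is supplied, a guess $v\in P$ is wrong exactly when $v$ lies outside it.

If tests are supplied, call $v$ a *candidate* when it is guessed to be in $P$ and one of the tests flags it. This can be checked when $v$ is reached. Every candidate lies in $P$ or in $W$, so by Lemma 4 there are at most $ad+|W|$ candidates. All elements of $W$ are candidates, and the integers give their positions in the sequence of candidates. $\square$

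**Proof of Lemma 2.** Suppose that a gap exists, so that $p_0=(0,\emptyset)$ is live. Put
$$\delta=L^{-1/4},\qquad r_1=13,\qquad r_2=\lceil49\ln L\rceil,\qquad r_3=\lceil4\delta^{-1}\ln L\rceil.$$
For $j=1,\dots,4$, stage $j$ is a new run from $p_{j-1}$ with the parameters below. It stops at the first prefix $p_j$, possibly $p_{j-1}$ itself, that is final or satisfies $\rho(p_j)<\rho_j$.

| $j$ | $\rho_j$ | $\mathcal F$ | $\eta$ |
|---|---|---|---|
| 1 | $1-\delta$ | $\mathcal L_{r_1}$ | $1-1/L$ |
| 2 | $1/16$ | $\mathcal L_{r_2}$ | $1-1/L$ |
| 3 | $\delta$ | $\mathcal L_{r_3}$ | $1-1/L$ |
| 4 | $0$ | $\mathcal U_{40\tau}$ | $L^{-\tau}$ |

A live prefix of length $n$ is final. Hence every stage stops, and $p_4$ is final.

We show that $O((\tau+\theta)L)$ bits describe $p_j$, given $p_{j-1}$. Assume $p_j\ne p_{j-1}$, and let $q$ be the prefix immediately before $p_j$. It suffices to describe $q$ and add one bit. The prefix $q$ is live and not final. All prefixes of the stage up to $q$ have $\rho\ge\rho_j$, and for $j\ge2$ they also have $\rho<\rho_{j-1}$. We supply the data of Lemma 7, noting that a piece, a test, or the number $k$ takes $O(L)$ bits.

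*Stages 1–3.* For $j\le3$ and large $L$ we have
$$(1-\rho_j)^{r_j}L^3<1,\qquad r_j<L,\qquad r_j=O(\theta).$$
We claim that, up to $q$,
$$|O|\le r_jL^2,\qquad |W|\le r_jL/\log L.\tag{7}$$
This holds at the start. If it holds at one prefix, then at the next $|O|\le r_jL^2+1\le L^3$. By Lemma 6(a), $r_j$ compatible pieces cover $O$. Their union is disjoint from $W$, so it is a current member of $\mathcal L_{r_j}$. Now (6) gives (7), since $\log|\mathcal L_{r_j}|\le r_jL$ and $-\log(1-1/L)\ge1/L$.

These $r_j=O(\theta)$ pieces provide item (i) at $q$. Item (ii) depends on the stage.

- In stage 1, $|W|\le13L/\log L\le13\theta^2$. By Lemma 5(a), $O(\theta)$ tests flag $W$.
- In stage 2, $|W|=O(L)$ and $1-\rho>\delta$. By repeated use of Lemma 6(b), $O(\delta^{-1}\log L)=O(\theta)$ tests flag $W$.
- In stage 3, $|W|\le L^2$ and $\rho<1/16$. Lemma 6(c) with $r=\lceil2\log L\rceil$ gives an envelope. By (3) it takes $O((\tau+\log L)L)$ bits.

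In stages 1 and 2 we also need $O(L)$ integers of $O(\tau+\log L)$ bits each. Since $\log L=O(\theta)$, all three stages meet the required bound.

*Stage 4.* By (3), $\log|\mathcal U_{40\tau}|\le84\tau L$. We claim that, up to $q$,
$$|O|\le84L/\log L,\qquad |W|\le84\tau L^{\tau+1}.\tag{8}$$
This holds at the start. If it holds at one prefix, then at the next
$$|W|\le84\tau L^{\tau+1}+1\le L^{4\tau}.$$
Moreover $4\rho<4\delta\le L^{-1/5}$, so $(4\rho)^{20\tau}|W|<1$. By Lemma 6(c), some $U\in\mathcal U_{40\tau}$ contains $P\supseteq O$ and is disjoint from $W$. This envelope is current, and (6) gives
$$|O|\cdot\tau\log L\le84\tau L,\qquad |W|\cdot L^{-\tau}\le84\tau L.$$
These are the bounds (8). Note that the choice $\eta=L^{-\tau}$ has removed $\tau$ from the bound on $|O|$.

At $q$, the envelope $U$ provides item (ii) in $O(\tau L)$ bits. For item (i), apply Lemma 5(b) as long as at least $\theta$ elements of $O$ are uncovered, and cover the rest by singletons. This uses at most $2|O|/\theta+\theta=O(\theta)$ compatible pieces.

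Thus the final prefix $p_4$ has a description of $O((\tau+\theta)L)$ bits. Each list $\mathcal F$ in the table has size $2^{O((\tau+\theta)L)}$, so Lemma 7 decodes a description in time $2^{O((\tau+\theta)L)}$. Decoding uses neither liveness nor the value of $\rho$. Decode every bit string up to the stated length, discarding malformed ones. The resulting list contains $p_4$. $\square$

# 5 Systems of polymatroid inequalities in an integral box

As in [2, Section 5], let $\mathcal C=\{x\in\mathbb Z^n:0\le x\le c\}$. Suppose that the functions $f_i:\mathcal C\to\mathbb Z_+$ are non-decreasing, vanish at $0$, and are submodular with respect to coordinatewise maximum and minimum. Now $\mathcal H$ is a list of minimal feasible vectors, and a gap is a feasible vector that dominates none of them.

**Theorem 4** *Given evaluation oracles for the $f_i$ on $\mathcal C$, one can find a gap, or show that none exists, in time $N^{O(\log t+s(N))}$.*

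A binary search in each coordinate then turns the gap into a new minimal solution.

**Proof.** In a maximal gap, coordinate $j$ equals $c_j$ or $b_j-1$ for some $b\in\mathcal H$. We may therefore restrict coordinate $j$ to the non-negative values among $0$, $c_j$, $b_j$ and $b_j-1$, for $b\in\mathcal H$.

Let $V$ consist of the pairs $(j,a)$, where $a$ is a positive retained value of coordinate $j$. Then $|V|=O(N^2)$. Order these pairs by $j$, and for fixed $j$ by decreasing $a$. A set $Y\subseteq V$ represents the vector $x(Y)$ whose $j$-th coordinate is the largest $a$ with $(j,a)\in Y$, or $0$ if there is none. Call $Y$ *closed* if, with $(j,a)$, it contains all $(j,a')\in V$ with $a'<a$. Put
$$g_i(Y)=t_i-\min\{f_i(x(Y)),t_i\},$$
omit the range reduction, and use $t$ in place of $d$.

A witness for $u=(j,a)$ is now the closed set representing a vector $b\in\mathcal H$ with $b_j\le a$, after its $j$-th coordinate has been set to zero. For such a witness $A$, the vectors $x(Y+u)$ and $x(Y\cup A)$ have minimum $x(Y)$, and their maximum dominates $b$. Hence (2) holds.

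We adapt the remaining definitions as follows.

- A prefix is live if it is extended by a closed set representing a gap.
- A prefix is final if one of the sets (4) represents a gap.
- Once $(j,a)$ enters $P$, the later pairs with the same $j$ enter $P$ automatically. No guess is made for them, and they are not counted as forced.

Let $X$ be a closed set that represents a gap and extends a prefix. A forced one $v$ is the highest element of $X$ in its coordinate. So $X-v$ is closed, and it is infeasible as in Lemma 3.

If $u$ is a forced zero, closing $X+u$ adds only elements later than $u$. The resulting feasible vector is therefore not a gap, and it dominates a member of $\mathcal H$. This gives a witness for $u$ inside $X$. The same reasoning applies to every $u\notin X$ beyond the prefix when $X$ is maximal among such extensions.

These observations give Lemma 3 and the witnesses needed in Lemma 5(b). The rest of Section 4 applies unchanged. $\square$
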